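\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,times}
\def\eps{\varepsilon}
\def\P{{\mathsf{P}}}
\def\E{{\mathsf{E}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{When All Paths Are Long: FIFO Delays Stay Bounded in Multistage Fluid Networks with Independent Sources of Distinct Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
End-to-end analyses of link schedulers usually assume new cross traffic at every link, and obtain FIFO delay bounds that grow at least linearly with the path length $H$. We study networks where the cross traffic has traveled as far as the flow of interest. Consider a fluid butterfly network with $k$ flows per link of capacity $C$. The sources are i.i.d.\ and stationary, with peak rates at most $C$, and their long-term rates have essential supremum $\rho^*<C/k$. We prove that FIFO gives every flow of rate below $\rho^*$ statistical bounds on delay, backlog, and output burstiness that do not depend on $H$. If the rates have a continuous distribution, this covers all flows. For every other $\Delta$-scheduler between two classes of flows, there are such sources for which half of the flows have delays of order $H$. The FIFO result can fail at rate exactly $\rho^*$. For arbitrary feedforward FIFO networks with loads up to one, whose sources have a common period and a bounded peak-to-mean ratio, the worst-case average delay is $\Theta(\sqrt H)$.
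\end{abstract}

\section{Introduction}

Per-flow fair queueing lets a fluid flow pay for burstiness only once, however many links it traverses \cite{PaGa94}. First-in-First-Out (FIFO) scheduling is usually thought to do the opposite. Take a network where each link has capacity $C$ and carries $k$ flows, each of which started with rate $\rho$ and burst size $\sigma$. Repeated use of the FIFO output bound, which is tight at a single link \cite{ChEcLe02}, gives after $h$ links a burst size of
\[
\sigma\Bigl(1+\frac{(k-1)\rho}{C}\Bigr)^{h}.
\]
Sharper worst-case bounds can be computed for a given network \cite{BoSt15,Sch26}. However, the classical topology-independent bound needs a utilization of order $1/H$ on paths of $H$ links \cite{ChLe00}, and FIFO networks with cycles can be unstable \cite{And04}.

The literature on long paths sets this growth aside by postulating equally bursty cross traffic at all links. Statistical delay bounds then grow as $O(H)$ for independent traffic \cite{Fid06} and as $O(H\log H)$ without independence \cite{CiBuLi06}. The latter order is attained by packetized traffic \cite{BuLiCi11}. In this setting, Ghiassi-Farrokhfal, Liebeherr, and Burchard \cite{LiGhBu10,GhLiBu11} asked whether scheduling matters on long paths. For the class of $\Delta$-schedulers, which contains FIFO, deadline, and priority scheduling, they found that the scheduler determines the growth of the bounds per link. They also raised the issue of which schedulers preserve the burstiness of traffic.

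If all paths in a network are long, these two questions cannot be separated, because cross traffic is itself the output of many schedulers. This paper analyzes that situation for fluid multistage networks with i.i.d.\ stationary sources, whose peak rates are at most $C$ and whose long-term rates have essential supremum $\rho^*<C/k$. We find that the scheduler determines the \emph{order of growth} of the delay.

\begin{itemize}
\item Under FIFO, a path offers a statistical service curve of any rate below $\rho^*$ that does not depend on $H$. Every flow slower than $\rho^*$ has an almost surely finite delay, even on an infinite path (Theorem~\ref{thm:main}). The load may be arbitrarily close to one, and the sources may be long-range dependent.
\item For sources with a common period, the bound is explicit. It remains independent of $H$ when a fraction $1/H$ of the flows is replaced at each stage. For periodic sources of equal rate, without replacement, the bound is $O(\log H)$ (Theorem~\ref{thm:periodic}).
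\item With two classes of flows and any $\Delta\ne0$, there are sources for which half of the flows have delays of order $H$, although all delays are bounded under FIFO (Theorem~\ref{thm:delta}).
\item Theorem~\ref{thm:main} can fail at rate exactly $\rho^*$ (Theorem~\ref{thm:threshold}). In arbitrary feedforward FIFO networks with loads up to one, a common period, and a bounded peak-to-mean ratio, the worst-case average delay is $\Theta(\sqrt H)$ (Theorem~\ref{thm:sqrt}).
\end{itemize}

The closest earlier results say that FIFO leaves the characteristics of a flow nearly unchanged when $H$ is fixed and the number of flows per link is large \cite{Wis99,EuSh05,YiMaRoGu05}. The negligible jitter conjecture \cite{BoPrRo01} is in the same spirit. Such statements suggest a constant delay per link. To our knowledge, no bound independent of $H$ was known for FIFO paths that meet different bursty flows at every link.

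Two ingredients of the analysis are borrowed. One is the entropy function that Bramson \cite{Bra96} introduced to prove the stability of FIFO fluid models. The other is the busy period argument behind `pay multiplexing only once' \cite{ScZdMa08}. The step that joins them is new. Cross traffic that leaves too little capacity to a slow flow would overload the link by a definite margin if a faster flow took the slow one's place. By independence, this happens at a fixed fraction of such links in the same stage. Each overload consumes entropy, and the supply of entropy is finite. Hence the capacity shortfalls along a path are summable.

Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:entropy} contains the entropy estimates. The end-to-end bounds for FIFO are derived in Sec.~\ref{sec:bounds}, and other schedulers are treated in Sec.~\ref{sec:delta}. Sec.~\ref{sec:tight} examines the assumptions, and Sec.~\ref{sec:concl} concludes.

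\section{Network Model}
\label{sec:model}

\subsection{Flows and Links}

As in \cite{GhLiBu11}, traffic is fluid and buffers are unlimited. A \emph{flow} is a measurable rate function $a:\mathbb R\to[0,C]$ whose primitive $A$ has a \emph{long-term rate} $\lim_{t\to\pm\infty}A(t)/t$. We write $A(s,t)=A(t)-A(s)$ and $[x]_+=\max\{x,0\}$. Logarithms are natural, and $0\log0=0$. By the ergodic theorem, a stationary process with values in $[0,C]$ is almost surely a flow. We do not assume ergodicity, so its long-term rate may be random. In expectations of stationary processes we omit the time argument.

A work-conserving link of capacity $C$ with inputs $a^1,\dots,a^k$ and total input rate $S=\sum_ia^i$ has the backlog
\begin{equation}
Q(t)=\sup_{s\le t}\int_s^t(S(u)-C)\,du .
\label{eq:Q}
\end{equation}
If the long-term rates add up to less than $C$, then $Q(t)=o(|t|)$, and $Q$ has zeros arbitrarily far in the past and in the future. The components of $\{Q>0\}$, called \emph{busy periods}, are then bounded intervals. The departure functions satisfy $0\le A^i-D^i\le Q$, so each output has the long-term rate of its input. We use the version $d^i(t)=\limsup_n nD^i(t-1/n,t)$ of the output rate, which preserves stationarity. Under FIFO,
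\begin{equation}
D^i\bigl(t+Q(t)/C\bigr)=A^i(t).
\label{eq:fifo}
\end{equation}

\subsection{Multistage Networks}

Fix $k\ge2$. The \emph{multistage network} of depth $H$ is the $k$-ary butterfly. It has one flow for each label in $\{0,\dots,k-1\}^H$. At stage $h$, the $k$ flows whose labels agree outside position $h$ share a link of capacity $C$. Thus each flow traverses $H$ links and meets $k-1$ new flows at each of them. Links are FIFO unless stated otherwise.

The sources are independent copies of a stationary flow $f_0$ with long-term rate $R$. We assume the stability condition
\[
0<\rho^*:=\operatorname{ess\,sup}R<C/k .
\]
The inputs of a link depend on disjoint sets of sources, so they are i.i.d. We write $f_h$ for a generic flow leaving stage $h$, and $F_h$ for its primitive. It is stationary, and its long-term rate is distributed as $R$.

The flow with label $0\cdots0$ is the \emph{through flow}. The total rate $x_h$ of the cross traffic at its $h$-th link is a sum of $k-1$ independent copies of $f_{h-1}$. It depends only on the sources whose last nonzero digit is in position $h$. Therefore $x_1,x_2,\dots$ are independent, and they are not affected by $H$, by the through flow, or by the schedulers on its path.

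We may thus replace the through source by an arbitrary flow, with arrival function $A_0$ and long-term rate $\rho_0\le\rho^*$. It need not be stationary or independent of the cross traffic. Let $D_h$ be its departure function at the $h$-th link, and $D_0=A_0$. Its end-to-end backlog and delay,
\[
B_H(t)=A_0(t)-D_H(t),\qquad W_H(t)=\inf\{w\ge0\mid D_H(t+w)\ge A_0(t)\},
\]
are nondecreasing in $H$.

\subsection{Service Along a Path}

For a rate $\theta>0$, let
\begin{equation}
Y_H(t)=\sup_{s_0\le\dots\le s_H=t}\ \sum_{h=1}^H\int_{s_{h-1}}^{s_h}\bigl(x_h(u)+\theta-C\bigr)\,du .
\label{eq:Y}
\end{equation}
This process is stationary in $t$ and nondecreasing in $H$. The following estimate is standard.

\begin{lemma}
\label{lem:service}
For any work-conserving schedulers on the path, and for every $t$, there is an $s_0\le t$ with
\[
D_H(t)\ge A_0(s_0)+\bigl[\theta(t-s_0)-Y_H(t)\bigr]_+ .
\]
\end{lemma}

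\begin{IEEEproof}
Set $s_H=t$, and let $s_{h-1}$ be the last time up to $s_h$ at which the $h$-th link is empty. Then $D_h(s_{h-1})=D_{h-1}(s_{h-1})$. Between $s_{h-1}$ and $s_h$ the link transmits at rate $C$, and it can only transmit cross traffic that arrived in this interval. So
\[
D_h(s_h)\ge D_{h-1}(s_{h-1})+\Bigl[\int_{s_{h-1}}^{s_h}(C-x_h)\Bigr]_+ .
\]
Summing over $h$ gives the claim.
\end{IEEEproof}

\section{Entropy in FIFO Networks}
\label{sec:entropy}

A FIFO link applies the same change of time to all its flows. This yields an exact balance for the entropy $\int a\log a$, which is a busy period form of the computation in \cite{Bra96}. Let $\psi(u)=u\log u-u+1$. We will use the elementary bounds
\begin{equation}
\frac{[u-1]_+^2}{2u}\le\psi(u)\le(u-1)^2 .
\label{eq:psi}
\end{equation}

\begin{lemma}
\label{lem:balance}
On every busy period $I$ of a FIFO link,
\[
\sum_i\int_Ia^i\log a^i-\sum_i\int_Id^i\log d^i=\int_IS\log\frac SC=\int_IC\,\psi\Bigl(\frac SC\Bigr)=:J_I .
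\]
Almost everywhere outside the busy periods, $d^i=a^i$ and $S\le C$.
\end{lemma}

\begin{IEEEproof}
The function $\tau(t)=t+Q(t)/C$ is Lipschitz and nondecreasing, fixes the endpoints of $I$, and has derivative $S/C$ on $I$. By Eq.~\eqref{eq:fifo} and a change of variables,
\begin{equation}
d^i(\tau(t))\,\frac{S(t)}C=a^i(t)\quad\text{for almost every }t\in I .
\label{eq:rates}
\end{equation}
The same change of variables gives $\int_Id^i\log d^i=\int_Ia^i\log(Ca^i/S)$. Summing over $i$ proves the first equality. The second holds because $\int_I(S-C)=0$. On $\{Q=0\}$ we have $D^i=A^i$, so the derivatives agree almost everywhere on this set, and $S=\sum_id^i\le C$ there.
\end{IEEEproof}

For the multistage network, define the entropy per flow and the mean capacity shortfall by
\[
\eta_h=\E(f_h\log f_h)-\E(R\log R),\qquad e_h(\theta)=\E[x_h+\theta-C]_+ .
\]
Jensen's inequality, applied to time averages, gives
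\begin{equation}
\eta_h\ge0,\qquad \E[f_h-\theta]_+\ge\E[R-\theta]_+ .
\label{eq:jensen}
\end{equation}
Since $f_0\le C$, we also have $\eta_0\le\E(R\log(C/R))\le C/2$.

\begin{lemma}[\bf Summable Shortfalls]
\label{lem:sum}
For every $\theta>0$ and $h\ge1$,
\begin{equation}
\eta_{h-1}-\eta_h\ge\frac{2}{k^2C}\;\E[f_{h-1}-\theta]_+\;e_h(\theta).
\label{eq:step}
\end{equation}
Consequently, for $\theta<\rho^*$,
\begin{equation}
\sum_{h=1}^\infty e_h(\theta)\le\frac{(kC)^2}{4\,\E[R-\theta]_+}<\infty .
\label{eq:sum}
\end{equation}
\end{lemma}

The loss of entropy is only quadratic in a small overload. What matters in Eq.~\eqref{eq:step} is that independence makes it linear in the shortfall.

\begin{IEEEproof}
Consider a link fed by $k$ independent copies of $f_{h-1}$. Sum Lemma~\ref{lem:balance} over the busy periods between two zeros of $Q$, divide by the elapsed time, and let the later zero tend to infinity. All integrands are bounded and stationary. The ergodic theorem, Eq.~\eqref{eq:psi}, and $S\le kC$ give
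\[
k(\eta_{h-1}-\eta_h)\ge\frac{\E[S-C]_+^2}{2kC}.
\]
Write $S=a^1+x$, where $x$ is independent of $a^1$ and distributed as $x_h$. Since $[y+z]_+^2\ge4[y]_+[z]_+$ for all real $y$ and $z$,
\[
[S-C]_+^2\ge4\,[a^1-\theta]_+\,[x+\theta-C]_+ .
\]
Taking expectations proves Eq.~\eqref{eq:step}. Summing over $h$ and using Eq.~\eqref{eq:jensen} and $\eta_0\le C/2$ proves Eq.~\eqref{eq:sum}.
\end{IEEEproof}

\section{Output, Backlog, and Delay Bounds}
\label{sec:bounds}

\subsection{Stationary Sources}

We measure the burstiness of the through source by $G(t)=\sup_{s\le t}\{A_0(s,t)-\theta(t-s)\}$, which is finite if $\rho_0<\theta$. The source has the statistical sample path envelope $\theta t+\sigma$ with bounding function $\eps_0$ if $\P(G(t)>\sigma)\le\eps_0(\sigma)$ for all $t$ and $\sigma$.

\begin{theorem}[\bf Bounds Independent of the Path Length]
\label{thm:main}
Consider the FIFO multistage network of Sec.~\ref{sec:model}, and let $0<\theta<\rho^*$. There is a function $\eps(\sigma)$, which tends to zero as $\sigma\to\infty$ and depends only on $k$, $C$, $\theta$, and the law of $f_0$, such that for all $H$ and $t$,
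\begin{equation}
\P\Bigl(D_H(t)<\inf_{s\le t}\bigl\{A_0(s)+[\theta(t-s)-\sigma]_+\bigr\}\Bigr)\le\eps(\sigma).
\label{eq:curve}
\end{equation}
If the through source has the envelope above, the following bounds hold for $s\le t$.

\smallskip
\noindent$\bullet$ {\sc Output burstiness:}\quad $\P\bigl(\sup_HD_H(s,t)>\theta(t-s)+2\sigma\bigr)\le\eps_0(\sigma)+\eps(\sigma)$;

\smallskip
\noindent$\bullet$ {\sc End-to-end backlog:}\quad $\P\bigl(\sup_HB_H(t)>2\sigma\bigr)\le\eps_0(\sigma)+\eps(\sigma)$;

\smallskip
\noindent$\bullet$ {\sc End-to-end delay:}\quad $\P\bigl(\sup_HW_H(t)>2\sigma/\theta\bigr)\le\eps_0(\sigma)+\eps(\sigma)$.

\smallskip
\noindent For any through source, $\sup_HW_H(t)<\infty$ almost surely on the event $\{\rho_0<\rho^*\}$. In particular, if $\P(R=\rho^*)=0$, then the delay of every flow of the original network is almost surely bounded in $H$.
\end{theorem}

Eq.~\eqref{eq:curve} is a statistical network service curve in the sense of \cite{GhLiBu11} in which neither the curve nor the bounding function involves $H$. The proof uses FIFO only upstream of the cross flows. The bounds remain valid if the through flow has the lowest priority at each of its own links.

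\begin{IEEEproof}
Let $Y=\sup_HY_H$ and $\eps(\sigma)=\P(Y(0)>\sigma)$. Then Eq.~\eqref{eq:curve} follows from Lemma~\ref{lem:service}. We must show that $Y(0)<\infty$ almost surely.

Choose $\delta>0$ with $\theta+\delta<\rho^*$, and collect the shortfalls of all links beyond the $n$-th in
\[
z_n(t)=\sum_{h>n}\bigl[x_h(t)+\theta+\delta-C\bigr]_+ .
\]
By Eq.~\eqref{eq:sum}, this stationary process is integrable, and $\E z_n\to0$. Its time average over the negative half-line exists almost surely, decreases in $n$, and has mean $\E z_n$. Hence, on almost every sample path, this average is less than $\delta$ for some $n$. Fix such a sample path and such an $n$.

Set $g_h=x_h+\theta-C$ for $h\le n$, and $g_{n+1}=z_n-\delta$. For every $h>n$ we have $x_h+\theta-C\le g_{n+1}$. The intervals in Eq.~\eqref{eq:Y} are consecutive, so those with $h>n$ can be merged into one, which gives
\begin{equation}
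Y(0)\le\sup_{s_0\le\dots\le s_{n+1}=0}\ \sum_{h=1}^{n+1}\int_{s_{h-1}}^{s_h}g_h .
\label{eq:merge}
\end{equation}
Each $g_h$ has a negative time average $-\mu_h$. For $h\le n$ this follows from $(k-1)\rho^*+\theta<C$, and for $h=n+1$ from the choice of $n$. Let $\mu=\min_h\mu_h>0$. There is a finite $K$ such that
\[
\Bigl|\int_s^0g_h+\mu_h|s|\Bigr|\le K+\frac{\mu|s|}{2(n+1)}\qquad\text{for all }s\le0,\ h\le n+1 .
\]
Since $|s_h|\le|s_0|$, the sum in Eq.~\eqref{eq:merge} is at most $-\mu|s_0|+2(n+1)K+\mu|s_0|$. Thus $Y(0)\le2(n+1)K<\infty$.

We turn to the performance bounds. Lemma~\ref{lem:service} at time $s$ gives
\[
A_0(t)-D_H(s)\le\theta(t-s)+G(t)+Y(s).
\]
The left side dominates $D_H(s,t)$, and it equals $B_H(t)$ when $s=t$. This proves the first two bounds.

For the delay, let $w=2\sigma/\theta$, suppose that $G(t)\le\sigma$ and $Y(t+w)\le\sigma$, and apply Lemma~\ref{lem:service} at time $t+w$. If $s_0\ge t$, then $D_H(t+w)\ge A_0(t)$. Otherwise,
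\[
D_H(t+w)\ge A_0(s_0)+\theta(t-s_0)+\sigma\ge A_0(t).
\]
Hence $\P(\sup_HW_H(t)>2\sigma/\theta,\ G(t)\le\sigma)\le\eps(\sigma)$, which gives the delay bound. Letting $\sigma\to\infty$ shows that $\sup_HW_H(t)$ is almost surely finite on $\{\rho_0<\theta\}$. Finally, let $\theta$ increase to $\rho^*$ along a sequence. The last claim follows by the symmetry of the labels.
\end{IEEEproof}

\subsection{Periodic Sources}

Theorem~\ref{thm:main} gives no rate of decay for $\eps$. We obtain closed-form bounds when all sample paths of $f_0$ have period $T$, as for cyclic sources with uniformly random phases. Here we can also let flows come and go. In the network with \emph{turnover} $\alpha$, each flow other than the through flow ends after each stage with probability $\alpha$, independently of everything else, and a new independent source takes its place. The case $\alpha=1$ is the path with new cross traffic at every link. For $\alpha=1/H$, routes have lengths of order $H$, and links carry flows of different ages.

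\begin{theorem}[\bf Closed-form Bounds]
\label{thm:periodic}
In the FIFO multistage network with turnover $\alpha$, let $f_0$ have period $T$. Let the through source satisfy $A_0(s,t)\le\sigma_0+\theta(t-s)$ for all $s\le t$, where $0<\theta\le\rho^*$. Then
\[
\sup_tB_H(t)\le\sigma_0+Z_H,\qquad\sup_tW_H(t)\le\frac{\sigma_0+Z_H}{\theta},
\]
where $Z_H$ is a random variable that satisfies
\begin{align}
\E Z_H&\le\frac{(kC)^2\,T\,(1+\alpha H)}{4\,\E[R-\theta]_+}&&\text{if }\theta<\rho^*,\label{eq:per-a}\\
\E Z_H&\le2kCT\Bigl(1+\frac{kC}{\theta}\log H\Bigr)&&\text{if }\alpha=0\text{ and }R=\theta\text{ almost surely}.\label{eq:per-b}
\end{align}
\end{theorem}

The path length enters Eq.~\eqref{eq:per-a} only through $\alpha H$, which is proportional to the expected number of newly started flows that the through flow meets.

\begin{IEEEproof}
Each $x_h$ has period $T$, and the integral of $x_h+\theta-C$ over a full period is negative. Hence, for all $t$,
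\[
Y_H(t)\le Z_H:=\sum_{h\le H}\int_0^T[x_h+\theta-C]_+,\qquad\E Z_H=T\sum_{h\le H}e_h(\theta).
\]
The backlog and delay bounds follow as in Theorem~\ref{thm:main}, with $G\le\sigma_0$.

With turnover, the law of $f_h$ is a mixture of the output law of stage $h$ and the law of $f_0$. The inputs of a link away from the through flow are still i.i.d., and Eq.~\eqref{eq:jensen} still holds. The replacement adds at most $\alpha\eta_0$ to the entropy, so Eq.~\eqref{eq:step} holds with $\alpha\eta_0$ added to its left side. Summing over $h\le H$ proves Eq.~\eqref{eq:per-a}.

Now let $\alpha=0$ and $R=\theta$. Then $\eta_h=\theta\,\E\psi(f_h/\theta)$ and $\E|f_h-\theta|=2\E[f_h-\theta]_+$. Eq.~\eqref{eq:psi} and $f_h\le C$ give
\begin{equation}
\frac{\theta\eta_h}{2C}\le\E[f_h-\theta]_+\le\sqrt{2C\eta_h}.
\label{eq:two-sided}
\end{equation}
Let $\kappa=\theta/(kC)^2$ and $V_h=\sum_{j\le h}e_j(\theta)$. The first inequality and Eq.~\eqref{eq:step} yield $\eta_h\le(1-\kappa e_h(\theta))\eta_{h-1}$, so $\eta_h\le\frac C2\exp(-\kappa V_h)$. The second inequality and $k\theta<C$ then yield
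\[
e_h(\theta)\le(k-1)\,\E[f_{h-1}-\theta]_+\le kC\exp(-\kappa V_{h-1}/2).
\]
Each term is thus at most $kC$, and it is at most $kC/H$ once $V_{h-1}\ge(2/\kappa)\log H$. Hence $V_H\le(2/\kappa)\log H+2kC$, which is Eq.~\eqref{eq:per-b}.
\end{IEEEproof}

\section{Networks of $\Delta$-Schedulers}
\label{sec:delta}

Let $k=2$, and call a flow even or odd according to the sum of the digits of its label. Every link carries one flow of each class, and the through flow is even. Under the $\Delta$-scheduler with $0<\Delta\le\infty$, a bit of an even flow has precedence over a bit of an odd flow only if it arrived more than $\Delta$ earlier. This is Earliest-Deadline-First with two deadlines that differ by $\Delta$, or static priority if $\Delta=\infty$. A negative $\Delta$ exchanges the classes.

\begin{theorem}[\bf Linear Growth for $\Delta\ne0$]
\label{thm:delta}
Let all links use this scheduler. Let $\rho_0$ be a constant with $\P(f_0>C-\rho_0)>0$. Assume that $\Delta=\infty$, or that all sources, including the through source, have a period $T\le\Delta$. Then there is a $c>0$ such that
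\[
\liminf_{H\to\infty}W_H(0)/H\ge c\quad\text{almost surely}.
\]
\end{theorem}

For an example, take On-Off sources with period $T\le\Delta$, peak rate $C$, uniform phase, and mean rate uniform on $(0.44\,C,\,0.46\,C)$, so that the average utilization is 90\%. Under FIFO, every flow has bounded delay by Theorem~\ref{thm:main}. Under the $\Delta$-scheduler, every even flow has a linearly growing delay, by Theorem~\ref{thm:delta} conditioned on the rate of that flow. Thus $\Delta=0$ is the only value for which the last claim of Theorem~\ref{thm:main} holds for all source laws.

\begin{IEEEproof}
In the periodic case, induction over the stages shows that all flows have period $T$ and all busy periods have length at most $T\le\Delta$. No bit waits longer than $\Delta$, so the scheduler acts as static priority. In both cases the odd flows, whose rates are at most $C$, are therefore never delayed. The $x_h$ are then independent copies of $f_0$, and
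\begin{equation}
D_h(t)\le D_{h-1}(s)+\int_s^t(C-x_h)\qquad\text{for all }s\le t .
\label{eq:low}
\end{equation}
By Lebesgue's differentiation theorem, there are $L,\gamma>0$ such that
\[
p=\P\bigl(F_0(-L,0)\ge(C-\rho_0)L+\gamma\bigr)>0 .
\]
Set $s_H=0$. For $h=H,\dots,1$, let $s_{h-1}=s_h-L$ if $\int_{s_h-L}^{s_h}x_h\ge(C-\rho_0)L+\gamma$, and let $s_{h-1}=s_h$ otherwise. The time $s_h$ depends only on $x_{h+1},\dots,x_H$. So the number $N$ of steps of length $L$ is binomial with parameters $H$ and $p$. By the Chernoff bound and the Borel--Cantelli lemma, $N/H\to p$ almost surely. Eq.~\eqref{eq:low} gives $D_H(0)\le A_0(-NL)+N(\rho_0L-\gamma)$, and therefore
\[
B_H(0)\ge A_0(-NL,0)-\rho_0NL+\gamma N=(\gamma p+o(1))H .
\]
Finally, $W_H(0)\ge B_H(0)/C$.
\end{IEEEproof}

\section{Tightness of the Assumptions}
\label{sec:tight}

\subsection{The Fastest Flows}

Suppose that all sources have the same rate $r=\rho^*$, and that there is no turnover. Eq.~\eqref{eq:two-sided}, with $\theta=r$, does not use periodicity. It shows that if $\lim_h\eta_h>0$, then $\inf_h\E[f_h-\theta']_+>0$ for some $\theta'>r$. Then $\sum_he_h(\theta')<\infty$ by Eq.~\eqref{eq:step}, and the proof of Theorem~\ref{thm:main} applies with $\theta$ slightly above $r$. So all flows have bounded delay unless $\eta_h\to0$, that is, unless FIFO smooths them into constant-rate flows. The next theorem shows that this exception occurs.

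\begin{theorem}[\bf Sharpness of the Rate Condition]
\label{thm:threshold}
Let $k=2$ and $C=2$. There is a stationary ergodic source $f_0$ of rate $r=\rho^*<1$ with the following property. Under FIFO, $W_H(0)\to\infty$ almost surely for every through source of rate $r$ such that $A_0$ is strictly increasing and $\sup_{L\in\mathbb N}\{A_0(-L,0)-rL\}=\infty$.
\end{theorem}

A two-state Markov-modulated through source with distinct positive rates and mean $r$ meets these conditions. The source $f_0$ will contain, on many time scales, rare long bursts at rates close to $2-r$. Such bursts survive until they collide with each other.

To pass between time scales we need a continuity property. Let $\|A\|=\sup_t|A(t)-A(0)|/(1+|t|)$.

\begin{lemma}
\label{lem:cont}
Let $f_0$ and $f_0^n$ be jointly stationary sources that satisfy the stability condition. If $\xi_n=\max_{0\le s\le t\le1}|F_0^n(s,t)-F_0(s,t)|$ has $\E\xi_n\to0$, then $F_h^n(s,t)\to F_h(s,t)$ in distribution for all fixed $h$, $s$, and $t$.
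\end{lemma}

\begin{IEEEproof}
The maximal ergodic inequality gives $\P(\|F_0^n-F_0\|>y)\le2\E\xi_n/y$. Only finitely many sources and links affect $F_h$. So it suffices to show that the outputs of a stable FIFO link depend continuously on its inputs with respect to $\|\cdot\|$.

Normalize the inputs to vanish at time zero, and perturb them by functions of total norm $y_n\to0$. The total input in $[s,t]$ changes by at most $y_n(t-s)+2y_n(1+|t|)$. If $Q_c$ denotes the unperturbed backlog at capacity $c$, the perturbed backlog satisfies
\[
Q_{C+y_n}(t)-2y_n(1+|t|)\le Q^n(t)\le Q_{C-y_n}(t)+2y_n(1+|t|).
\]
For $c$ near $C$, the function $Q_c(t)$ is finite and convex in $c$, hence continuous in $c$, and it is $o(|t|)$. Thus $Q^n\to Q$ pointwise. The outputs are $C$-Lipschitz, and $t+Q(t)/C$ takes every real value, so Eq.~\eqref{eq:fifo} shows that the outputs converge locally uniformly. For large $|t|$, their difference is at most $y_n(1+|t|)+Q^n(t)+Q(t)$. Together these give convergence with respect to $\|\cdot\|$.
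\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
\emph{One time scale.} Let $\frac12\le m<1$, $0<\delta\le1$, $n\in\mathbb N$, $p=\delta/(4n)$, and $\nu=2-m-\delta$. Let $\chi$ be a stationary irreducible Markov process on $\{0,1\}$ with mean $p$. Consider the network with source $\bar f_0=m+(2-2m)\chi$.

By Eq.~\eqref{eq:rates}, all rates stay in $[m,2-m]$. So each input of a link has the form $m+(2-2m)y^i$, with $0\le y^i\le1$ and $\E y^i=p$. Then $[S-2]_+=(2-2m)[y^1+y^2-1]_+\le y^1y^2$, which has mean $p^2$. On a busy period $I$, Eq.~\eqref{eq:rates} gives
\[
\int_I[d^1-\nu]_+=\int_I[a^1-\nu S/2]_+\ge\int_I[a^1-\nu]_+-\int_I[S-2]_+ .
\]
Averaging over time as in Lemma~\ref{lem:sum}, we get $\E[\bar f_h-\nu]_+\ge p\delta-hp^2$. The sum of these terms over $n<h\le2n$ is at least $np\delta/2=\delta^2/8$. By bounded convergence, there is an $\ell>0$ with
\begin{equation}
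\sum_{n<h\le2n}\E\bigl[\bar F_h(-\ell,0)/\ell-\nu\bigr]_+>\delta^2/16 .
\label{eq:scale}
\end{equation}

\emph{Construction of the source.} Start with the constant source $f^{(0)}=r_0=\frac12$. In step $j\ge1$, use the above with $m=r_{j-1}$, $\delta=j^{-1/2}$, and an integer $n_j\ge2n_{j-1}$, where $n_0=1$. This gives $p_j$, $\nu_j$, $\ell_j$, and a process $\chi_j$, which we take independent of the earlier ones. For a time scale $T_j$, set
\[
f^{(j)}(t)=\begin{cases}2-r_{j-1},&\chi_j(t/T_j)=1,\\ f^{(j-1)}(t),&\text{otherwise}.\end{cases}
\]
Its mean $r_j$ satisfies $1-r_j=(1-r_{j-1})(1-2p_j)$. Since $\sum_jp_j<\infty$, the $r_j$ increase to some $r<1$, and $f_0=\lim_jf^{(j)}$ exists almost everywhere and has mean $r$. All these sources are ergodic, being factors of products of mixing processes.

We choose the parameters so that the network with source $f_0$ satisfies
\begin{equation}
\sum_{n_j<h\le2n_j}\E\bigl[F_h(-L_j,0)/L_j-\nu_j\bigr]_+>\frac1{16j}\qquad\text{for all }j,
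\label{eq:level}
\end{equation}
where $L_j=\ell_jT_j$ is a multiple of $j!$. The rescaled source $f^{(j)}(T_jt)$ differs from $\bar f_0(t)$ by
\[
(1-\chi_j(t))\bigl(f^{(j-1)}(T_jt)-r_{j-1}\bigr).
\]
The process $\chi_j$ has finitely many jumps in $[0,1]$, and $f^{(j-1)}$ has long-term rate $r_{j-1}$. So Lemma~\ref{lem:cont} applies as $T_j\to\infty$. FIFO commutes with a rescaling of time. By Eq.~\eqref{eq:scale}, we can therefore fix a large $T_j$, with $L_j$ a multiple of $j!$, such that the $j$-th inequality in Eq.~\eqref{eq:level} holds for the source $f^{(j)}$. By Lemma~\ref{lem:cont} again, it persists for $f_0$ if $\P(f_0\ne f^{(j)})\le\sum_{i>j}p_i$ is small enough. We ensure this by taking the later $n_i$ large, which places finitely many conditions on each of them.

\emph{The delay.} Fix $L\in\mathbb N$. For large $j$, the number $L$ divides $L_j$, and $\nu_j\ge2-r-1/L$. By Jensen's inequality and stationarity, the $h$-th term in Eq.~\eqref{eq:level} is then at most $2\,\P(F_h(-L,0)>(2-r)L-1)$. The ranges of $h$ are disjoint, so these probabilities have an infinite sum. The $x_h$ are independent. By the second Borel--Cantelli lemma, there is almost surely for every $L$ an $h$ with
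\[
\int_{-L}^0x_h>(2-r)L-1 .
\]
Given $b>0$, choose $L$ with $A_0(-L,0)\ge rL+b$, and take such an $h$. The $h$-th link must transmit this cross traffic, and the through traffic emitted in $[-L,0]$, after time $-L$ and no later than the through bit emitted at time $0$. The total exceeds $2L+b-1$, so $W_h(0)\ge(b-1)/2$. Since $b$ is arbitrary, $W_H(0)\to\infty$.
\end{IEEEproof}

\subsection{Arbitrary Routes and Phases}

We finally drop both independence and the multistage structure. Consider any finite feedforward network of FIFO links with arbitrary capacities, where each route has at most $H$ links. The sources are deterministic with period $T$, and no link has a load above one. The backlog in Eq.~\eqref{eq:Q} then has period $T$ and a zero in every period, even at full load, so Lemma~\ref{lem:balance} applies. Let $\overline W$ be the end-to-end delay, averaged over all bits that enter the network in one period.

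\begin{theorem}[\bf Square-root Law]
\label{thm:sqrt}
If the peak rate of each source is at most $\beta$ times its mean rate, then
\[
\overline W\le T\sqrt{\tfrac12H\log\beta}.
\]
Conversely, for each $\beta>1$ there is a $c>0$ such that, for every $H$, some such network with two flows on each link, at full load, has $\overline W\ge c\,T\sqrt H$.
\end{theorem}

Thus delays need not be bounded when phases are chosen by an adversary. Their average is still of smaller order than in the example of Sec.~\ref{sec:delta}.

\begin{IEEEproof}
\emph{Upper bound.} Let $M$ be the traffic that enters the network in one period. Over a period, a flow of mean rate $r$ enters with entropy at most $Tr\log(\beta r)$. By Jensen's inequality, it leaves with entropy at least $Tr\log r$. Summing Lemma~\ref{lem:balance} over all links, and over their busy periods modulo $T$, gives $\sum_IJ_I\le M\log\beta$.

A busy period $I$ at a link of capacity $C$ carries $M_I=C|I|$ bits, and $\sum_IM_I\le HM$. The probability density $S/M_I$ on $I$ has relative entropy $J_I/M_I$ with respect to the uniform density. The two distribution functions differ by $Q(t)/M_I$. By Pinsker's inequality, the delay of each bit in $I$ is $Q(t)/C\le|I|\sqrt{J_I/(2M_I)}$. Since $|I|\le T$, the Cauchy--Schwarz inequality gives
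\[
M\,\overline W\le T\sum_I\sqrt{M_IJ_I/2}\le TM\sqrt{\tfrac12H\log\beta}.
\]

\emph{Lower bound.} By scaling, let $T=1$. Set $\lambda=\min\{\beta-1,\frac12\}$, and let $n$ be even. The network has $H$ stages, each with $n$ links of capacity $2$. Let $u$ be a $\lambda$-Lipschitz function of period one. We say that a stage is in \emph{state} $u$ if, up to additive constants and a common time shift, its inputs are
\[
t+u(t+i/n)\quad\text{and}\quad t-u(t+i/n),\qquad i\in\mathbb Z/n\mathbb Z .
\]
The first stage is in state $u_0(t)=\frac\lambda{2\pi}\sin2\pi t$. At odd stages, the $i$-th flow of the first kind shares a link with flow $i+1$ of the second kind. At even stages, it shares a link with flow $i-1$.

Up to a shift, a link thus has the inputs $t+u(t)$ and $t-u(t+\omega)$, with $\omega=\pm1/n$. Let $v(t)=u(t)-u(t+\omega)$. The backlog is $Q=v-\min v$, and the link always transmits at full rate. By Eq.~\eqref{eq:fifo}, the next stage is in the state $\Phi_\omega u$ defined by
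\[
\Phi_\omega u\bigl(t+v(t)/2\bigr)=u(t)-v(t)/2 .
\]
Its slopes have the form $(q+q')/(2+q-q')$ with $|q|,|q'|\le\lambda$, so it is again $\lambda$-Lipschitz.

With $U_\pm(t)=t\pm u(t)$, the value $z=\Phi_\omega u(t)$ is the unique solution of
\[
U_-^{-1}(t+\omega-z)-U_+^{-1}(t+z)=\omega .
\]
The left side is strictly decreasing in $z$ and increasing in $u$. Hence $\Phi_\omega$ preserves order. It also commutes with the addition of constants, so it does not increase distances in the supremum norm \cite{CrTa80}.

By the implicit function theorem, $\Phi_{\omega'}\Phi_\omega u_0(t)$ is smooth in $(\omega,\omega',t)$. Since $\Phi_0$ is the identity, its derivatives in $\omega$ and $\omega'$ agree at $\omega=\omega'=0$. Therefore $\sup|\Phi_{-\omega}\Phi_\omega u_0-u_0|\le K\omega^2$ for $|\omega|\le1$, where $K$ depends only on $\lambda$. It follows that the state of every odd stage is within $HK/n^2$ of $u_0$.

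Take the smallest even $n$ with $HK/n^2\le\lambda/(4\pi)$, so that $n=O(\sqrt H)$. At every odd stage, $u(\frac14)-u(-\frac14)\ge\lambda/(2\pi)$. This difference is a sum of $n/2$ values of $-v$, so $-\min v\ge\lambda/(\pi n)$. As $v$ has mean zero, $-\min v$ is the mean backlog of each link. By Little's law, the mean delay at the stage is at least $\lambda/(2\pi n)$. Summing over the odd stages gives $\overline W\ge\lambda H/(4\pi n)\ge c\sqrt H$.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

When all paths are long, a scheduler also acts on a flow through what it has done to the cross traffic upstream. In fluid multistage networks with i.i.d.\ stationary sources, FIFO smooths the cross traffic so effectively that all flows below the top rate have delays bounded independently of the path length, without any per-flow state. A difference in deadlines between two classes can destroy this property.

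Several questions remain open. We have no rate of decay for the bounding function when the sources are not periodic, and no bound for such sources under turnover. We do not know whether identical Markov-modulated sources fall under the exception of Theorem~\ref{thm:threshold}. Finally, store-and-forward transmission adds at least one packet time per link under any scheduler. It would be useful to know how much more it adds under FIFO.

\begin{thebibliography}{99}
\bibitem{PaGa94} A.~K. Parekh and R.~G. Gallager, ``A generalized processor sharing approach to flow control in integrated services networks: The multiple node case,'' \emph{IEEE/ACM Trans. Netw.}, vol.~2, 1994.
\bibitem{ChEcLe02} V.~Cholvi, J.~Echag\"ue, and J.-Y. Le~Boudec, ``Worst case burstiness increase due to FIFO multiplexing,'' \emph{Perform. Eval.}, vol.~49, 2002.
\bibitem{BoSt15} A.~Bouillard and G.~Stea, ``Exact worst-case delay in FIFO-multiplexing feed-forward networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, 2015.
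\bibitem{Sch26} A.~Scheffler, ``LUDB++: Enabling LUDB for the analysis of shaped feedforward FIFO networks using network calculus,'' arXiv:2605.08944, 2026.
\bibitem{ChLe00} A.~Charny and J.-Y. Le~Boudec, ``Delay bounds in a network with aggregate scheduling,'' in \emph{Proc. QofIS}, 2000.
\bibitem{And04} M.~Andrews, ``Instability of FIFO in session-oriented networks,'' \emph{J. Algorithms}, vol.~50, 2004.
\bibitem{Fid06} M.~Fidler, ``An end-to-end probabilistic network calculus with moment generating functions,'' in \emph{Proc. IEEE IWQoS}, 2006.
\bibitem{CiBuLi06} F.~Ciucu, A.~Burchard, and J.~Liebeherr, ``Scaling properties of statistical end-to-end bounds in the network calculus,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{BuLiCi11} A.~Burchard, J.~Liebeherr, and F.~Ciucu, ``On superlinear scaling of network delays,'' \emph{IEEE/ACM Trans. Netw.}, vol.~19, 2011.
\bibitem{LiGhBu10} J.~Liebeherr, Y.~Ghiassi-Farrokhfal, and A.~Burchard, ``Does link scheduling matter on long paths?'' in \emph{Proc. IEEE ICDCS}, 2010.
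\bibitem{GhLiBu11} Y.~Ghiassi-Farrokhfal, J.~Liebeherr, and A.~Burchard, ``Statistical analysis of link scheduling on long paths,'' arXiv:1101.1237, 2011.
\bibitem{Wis99} D.~Wischik, ``The output of a switch, or, effective bandwidths for networks,'' \emph{Queueing Syst.}, vol.~32, 1999.
\bibitem{EuSh05} D.~Y. Eun and N.~B. Shroff, ``Network decomposition: Theory and practice,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, 2005.
\bibitem{YiMaRoGu05} Y.~Ying, R.~Mazumdar, C.~Rosenberg, and F.~Guillemin, ``The burstiness behavior of regulated flows in networks,'' in \emph{Proc. IFIP Networking}, 2005.
\bibitem{BoPrRo01} T.~Bonald, A.~Prouti\`ere, and J.~W. Roberts, ``Statistical performance guarantees for streaming flows using expedited forwarding,'' in \emph{Proc. IEEE INFOCOM}, 2001.
\bibitem{Bra96} M.~Bramson, ``Convergence to equilibria for fluid models of FIFO queueing networks,'' \emph{Queueing Syst.}, vol.~22, 1996.
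\bibitem{ScZdMa08} J.~B. Schmitt, F.~A. Zdarsky, and I.~Martinovic, ``Improving performance bounds in feed-forward networks by paying multiplexing only once,'' in \emph{Proc. GI/ITG MMB}, 2008.
\bibitem{CrTa80} M.~G. Crandall and L.~Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol.~78, 1980.
\end{thebibliography}

\end{document}
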